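# ON GENERIC PERFECT REGULARITY OF SYSTEMS OF CONVEX INEQUALITIES AND EQUALITIES

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Let $X$ and $Y\ne\{0\}$ be real Banach spaces, $A\colon X\to Y$ a bounded linear operator, and $(\varphi_t)_{t\in T}$ a nonempty family of proper lower semicontinuous convex functions on $X$. Following Ioffe [5], we consider the system

$$\varphi_t(x)\le p_t,\quad\forall t\in T,\qquad Ax=y \tag{1}$$

with parameters $(p,y)\in\ell_\infty(T)\times Y$, the product carrying the max norm. Its solution map is the inverse of

$$G(x)=\{(a,y)\in\ell_\infty(T)\times Y:\ a_t\ge\varphi_t(x)\ \forall t,\ \ y=Ax\}.$$

Put $\Phi=\sup_t\varphi_t$, and suppose that $C=\{x:\Phi(x)\le0\}$ is nonempty. Two numbers are attached to each $x\in C$. The first is the modulus of surjection

$$s(x)=\operatorname{sur}G(x|(\mathbf 0,Ax)),$$

whose reciprocal is the Lipschitz modulus of the solution map. The second, $r(x)$, is the modulus of surjection of the contingent derivative of $G$ at the same point. It is determined by subgradients at $x$ alone:

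$$r(x)=\inf\{\|x^*+A^*y^*\|:\ x^*\in\partial(\alpha\Phi)(x),\ \alpha\ge0,\ \alpha\Phi(x)=0,\ \alpha+\|y^*\|=1\},$$

where $0\cdot\Phi$ is the indicator of $\operatorname{dom}\Phi$. One always has $s\le r$, and equality is called *perfect regularity* [7].

Ioffe proved that $s=r$ everywhere if $\dim Y<\infty$. For infinite dimensional $Y$ he obtained two different estimates for $s$, the upper one being $r$ [5, Theorem 16]. At an individual point $r/s$ can in fact be arbitrarily large, even in a Hilbert space (Example 13). We ask what happens at most points, under the following assumption.

(**RI**) *The set $\operatorname{dom}\Phi$ has nonempty interior relative to its closed affine hull $L$.*

Let $\Sigma$ be the boundary of $C$ in $L$. If $\Phi$ is finite everywhere and negative somewhere, then (RI) holds and $\Sigma=\{\Phi=0\}$. We say that a property holds at *typical* points if it holds on a residual subset of $\Sigma$. Thus the nominal value of $p$ stays equal to $\mathbf 0$, while that of $y$ moves with $x$. We address three problems.

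(**P1**) *How large can $r/s$ be at typical points?*

(**P2**) *For which operators $A$ is the system perfectly regular at typical points, whatever the inequalities?*

(**P3**) *What is the radius of regularity of $G$ at typical points?*

The answer to (P1) is a universal constant. Under (RI), in arbitrary Banach spaces,

$$s(x)\le r(x)\le 3s(x)\quad\text{at typical points} \tag{2}$$

(Theorem 7). The constant is attained by the inequalities $x(t)\le p_t$ on the Cantor set, with prescribed increments of $x$ across the gaps (Example 10).

The answer to (P2) depends on the kernel of $A$. Fix a surjective $A$, and ask for the least constant $\ge1$ that can replace 3 in (2) for all systems satisfying (RI) and all equivalent norms on $X$ and $Y$. *This constant equals 1 if $\dim Y<\infty$ or $\ker A$ is an Asplund space, and it equals 3 in every other case* (Theorem 12).

As to (P3), under (RI) the radius typically lies between $s$ and $3s$, and it typically equals $s$ if $\ker A$ is Asplund (Corollary 8). Estimate (2) also extends to all set-valued mappings whose graph is closed, convex and has nonempty relative interior (Corollary 9).

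Pointwise formulas for the Lipschitz modulus of infinite systems were obtained in [1, 2, 5]. Exact formulas for general convex mappings, which involve a passage to the limit, are due to Ioffe and Sekiguchi [7] and to Mordukhovich and Nghia [9]; see also the survey [6]. The radius under linear perturbations was introduced in [3], and its value for (1) with $\dim Y=\infty$ was left open in [5]. Under Lipschitz perturbations the radius equals the modulus of surjection for closed-graph mappings between Asplund spaces, by a theorem of Gfrerer and Kruger [4]. We know of no earlier study of the gap between $s$ and $r$ at typical points.

If $X$ itself is Asplund and $\Phi$ is finite, typical equality of $s$ and $r$ is to be expected from generic Fréchet differentiability. The point here is that only the kernel has to be Asplund, and that without any assumption on the spaces the loss is still bounded. In that generality $\Phi$ need not have a single point of Gâteaux differentiability. We use two classical tools: Kenderov's method of proving generic continuity of monotone operators [8, 10], and Stegall's construction in nonseparable duals [12].

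## 2. Preliminaries.

1. **Regularity.** We write $B(x,t)$ for closed balls and $B_X$ for the unit ball of $X$. Let $F$ be a set-valued mapping and $\bar y\in F(\bar x)$. The modulus $\operatorname{sur}F(\bar x|\bar y)$ is the supremum of those $\rho\ge0$ for which $B(y,\rho t)\subset F(B(x,t))$ for all small $t>0$ and all $(x,y)\in\operatorname{Graph}F$ near $(\bar x,\bar y)$. The mapping is *regular* at the point if the modulus is positive. For a closed convex graph this holds if and only if $\bar y$ is interior to the range [11].

The graph of the derivative $DF(\bar x,\bar y)$ is the tangent cone to $\operatorname{Graph}F$, and $\operatorname{sur}DF(\bar x,\bar y)$ denotes its modulus at the origin. For a closed convex graph, this modulus is the infimum of $\|x^*\|$ over all normals $(x^*,-y^*)$ to the graph at $(\bar x,\bar y)$ with $\|y^*\|=1$ [3, 7]. For a linear operator, $\operatorname{sur}A=\inf_{\|y^*\|=1}\|A^*y^*\|$, and this is positive exactly when $A$ is onto.

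2. **Dual formulas.** For $x\in X$ and $\varepsilon\ge0$ put

$$M_\varepsilon(x)=\{(x^*,\alpha)\in X^*\times[0,\infty):\ \langle x^*,u-x\rangle\le\alpha\Phi(u)+\varepsilon\ \ \forall u\in\operatorname{dom}\Phi\},$$

$$r_\varepsilon(x)=\inf\{\|x^*+A^*y^*\|:\ (x^*,\alpha)\in M_\varepsilon(x),\ \alpha+\|y^*\|=1\}.$$

The next proposition is a variant of formulas in [5, 7, 9]. We prove it in the form we need.

**Proposition 1.** *For $x\in C$ we have $r(x)=r_0(x)$ and $s(x)=\lim_{\varepsilon\downarrow0}r_\varepsilon(x)$. In particular, $s(x)\le r(x)\le\operatorname{sur}A$.*

*Proof.* Let $\Gamma=\{(u,a): a_t\ge\varphi_t(u)\ \forall t\}$. Then $r(x)$ is the infimum of $\|x^*+A^*y^*\|$ over all triples such that $\|p^*\|+\|y^*\|=1$ and $\langle x^*,u-x\rangle\le\langle p^*,a\rangle$ on $\Gamma$. Such a $p^*$ is nonnegative, and constant vectors $a$ show that $(x^*,\|p^*\|)\in M_0(x)$. Conversely, let $(x^*,\alpha)\in M_0(x)$. The continuous convex function $\alpha\sup_ta_t-\langle x^*,u-x\rangle$ attains its minimum over $\Gamma$ at $(x,\mathbf 0)$, so the sum rule provides a $p^*$ as above with $\|p^*\|=\alpha$. Hence $r=r_0$.

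Let $0<\rho<s(x)$, and fix a small $t>0$. For each $v\in\rho tB_Y$ there is a $u\in B(x,t)$ with $\Phi(u)\le-\rho t$ and $A(u-x)=v$. If $(x^*,\alpha)\in M_\varepsilon(x)$, then

$$-t\|x^*+A^*y^*\|\le-\alpha\rho t+\varepsilon+\langle y^*,v\rangle .$$

Minimizing over $v$ gives $r_\varepsilon(x)\ge\rho-\varepsilon/t$. Thus $\lim r_\varepsilon(x)\ge s(x)$.

Now let $\varepsilon>0$ and $0<\rho<r_\varepsilon(x)$. Set $t=\varepsilon/\rho$ and

$$Q=\{(\xi,A(u-x)):\ \|u-x\|\le t,\ \Phi(u)\le\xi\}.$$

Suppose that $\operatorname{cl}Q$ does not contain the $\varepsilon$-ball of $\mathbb R\times Y$. Separation gives $\alpha\ge0$ and $y^*$ with $\alpha+\|y^*\|=1$ such that $\psi(u)=\alpha\Phi(u)+\langle A^*y^*,u-x\rangle\ge-\varepsilon$ on $B(x,t)$. By Fenchel duality there is a $u^*$ with

$$\psi(u)\ge\langle u^*,u-x\rangle+t\|u^*\|-\varepsilon\quad\forall u.$$

Taking $u=x$ gives $\|u^*\|\le\rho$. But $(u^*-A^*y^*,\alpha)\in M_\varepsilon(x)$, which contradicts $\rho<r_\varepsilon(x)$.

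The set $Q$ is the projection of a closed convex set whose projection to $X$ is bounded. By Robinson's lemma [11], $Q$ and $\operatorname{cl}Q$ therefore have the same interior. So $G(B(x,t))$ contains the open $\varepsilon$-ball around $(\mathbf 0,Ax)$. If $(x',w')\in\operatorname{Graph}G$ is $\delta$-close to $(x,(\mathbf 0,Ax))$, it follows that $B(w',\varepsilon-2\delta)\subset G(B(x',t+\delta))$. By convexity the inclusion survives multiplication of both radii by any factor in $(0,1]$. Hence $s(x)\ge(\varepsilon-2\delta)/(t+\delta)$ for small $\delta$, and $s(x)\ge\rho$. □

3. **Asplund spaces.** A Banach space $N$ is Asplund if and only if all its separable subspaces have separable duals. Equivalently, every nonempty bounded subset of $N^*$ has nonempty weak$^*$ open slices of arbitrarily small diameter [10]. For spaces without this property we need the following theorem.

**Theorem 2** (Stegall [12]). *Let $Z$ be a separable Banach space with nonseparable dual, and let $0<\eta<1$. The unit sphere of $Z^*$ contains a weak$^*$ homeomorphic copy $\Delta$ of the Cantor set with the following property. For each dyadic clopen piece of $\Delta$ there is a $z\in Z$ with $\|z\|<1+\eta$ such that the function $\gamma\mapsto\langle\gamma,z\rangle$ on $\Delta$ is uniformly within $\eta$ of the characteristic function of that piece.*

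In particular, for distinct $\gamma,\gamma'\in\Delta$ there is a $z\in Z$ with

$$\|z\|\le2,\qquad\langle\gamma,z\rangle\ge1-\eta,\qquad\langle\gamma',z\rangle\le\eta,\qquad-\eta\le\langle\cdot,z\rangle\le1+\eta\ \text{ on }\Delta. \tag{3}$$

## 3. Typical boundary points.

In Propositions 3–6 we assume that $A$ is onto and that $\Phi\le-\beta$ on $\beta B_X$ for some $\beta>0$. The general case will be reduced to this one. We write $N=\ker A$ and $s_A=\operatorname{sur}A$.

Let $D=\{x^*:\langle x^*,u\rangle\le1\ \forall u\in C\}$. This set is convex and weak$^*$ compact. Its support function $\sigma$ is the gauge of $C$, so $\Sigma=\{\sigma=1\}$. For $x\in\Sigma$ put

$$D(x)=\partial\sigma(x)=\{x^*\in D:\langle x^*,x\rangle=1\}.$$

A sequence $(x_n^*)\subset D$ is called *maximizing at $x$* if $\langle x_n^*,x\rangle\to1$.

Every $(x^*,\alpha)\in M_1(0)$ satisfies $\beta(\|x^*\|+\alpha)\le1$, so $M_1(0)$ is convex and weak$^*$ compact. Its projection to $X^*$ is $D$, by the Lagrange multiplier rule and the inequality $\Phi(0)<0$. Therefore

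$$m(x^*)=\max\{\alpha:(x^*,\alpha)\in M_1(0)\}$$

is a bounded, concave, weak$^*$ upper semicontinuous function on $D$. Since $A^*Y^*=N^\perp$, we also have the weak$^*$ lower semicontinuous seminorm

$$g(x^*)=\|x^*|_N\|=\min_{y^*}\|x^*+A^*y^*\| .$$

If $x^*\in D(x)$, then $(x^*,m(x^*))$ belongs to the cone $M_0(x)$. Hence

$$r(x)\big(\lambda m(x^*)+\|y^*\|\big)\le\|\lambda x^*+A^*y^*\|\qquad(x^*\in D(x),\ \lambda\ge0,\ y^*\in Y^*). \tag{4}$$

**Proposition 3.** *Let $x\in\Sigma$ and $s(x)<s_A$. Then there are a $\lambda>0$, a sequence $(x_n^*)$ maximizing at $x$ and a bounded sequence $(y_n^*)$ such that*

$$\|\lambda x_n^*+A^*y_n^*\|\to s(x),\qquad\liminf\big(\lambda m(x_n^*)+\|y_n^*\|\big)\ge1. \tag{5}$$

*Proof.* By Proposition 1 there are $(v_n^*,\alpha_n)\in M_{1/n}(x)$ and $y_n^*$ with $\alpha_n+\|y_n^*\|=1$ and $\|v_n^*+A^*y_n^*\|\to s(x)$. The numbers $\lambda_n=\langle v_n^*,x\rangle+1/n$ are bounded, and we may assume that they converge to some $\lambda$. On $\operatorname{dom}\Phi$ we have $\langle v_n^*,u\rangle\le\alpha_n\Phi(u)+\lambda_n$, so $\beta(\|v_n^*\|+\alpha_n)\le\lambda_n$.

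If $\lambda=0$, then $v_n^*\to0$ and $\|y_n^*\|\to1$, which forces $s(x)\ge s_A$. So $\lambda>0$. The functionals $x_n^*=v_n^*/\lambda_n$ belong to $D$, are maximizing at $x$, and satisfy $\lambda_nm(x_n^*)\ge\alpha_n$. □

The next proposition replaces a maximizing sequence by exact supporting functionals at points of any prescribed dense set. The comparison is one-sided, but it may be made in a different direction for each $n$.

**Proposition 4.** *Let $E\subset\Sigma$ be dense in a neighborhood of $x$ in $\Sigma$. Let $(x_n^*)$ be maximizing at $x$, and let $(h_n)\subset X$ be bounded. Then there are $x_n\in E$ and $z_n^*\in D(x_n)$ such that*

$$x_n\to x,\qquad\liminf\,\langle z_n^*-x_n^*,h_n\rangle\ge0 .$$

*Proof.* Put $\varepsilon_n=1-\langle x_n^*,x\rangle$ and $\tau_n=\sqrt{\varepsilon_n}+1/n$. The positive multiples of points of $E$ are dense in a neighborhood of $x$ in $X$. So for large $n$ there is a positive multiple $u_n$ of some $x_n\in E$ with $\|u_n-x-\tau_nh_n\|\le\tau_n^2$. Then $x_n=u_n/\sigma(u_n)\to x$. Any $z_n^*\in D(x_n)$ maximizes $\langle\cdot,u_n\rangle$ over $D$, whence

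$$0\le\langle z_n^*-x_n^*,u_n\rangle\le\varepsilon_n+\tau_n\langle z_n^*-x_n^*,h_n\rangle+\tau_n^2\operatorname{diam}D .$$

Divide by $\tau_n$. □

**Proposition 5.** *There is a dense $G_\delta$ set $\Sigma_0\subset\Sigma$ such that each $x\in\Sigma_0$ has the following properties. Here $(x_n^*)$ is any sequence maximizing at $x$, and $(z_n^*)$ is any sequence with $z_n^*\in D(x_n)$ and $x_n\to x$ in $\Sigma$.*

*(a) There are numbers $m_x$, $g_x$, depending only on $x$, such that*

$$m(z_n^*)\to m_x,\qquad g(z_n^*)\to g_x,\qquad\limsup m(x_n^*)\le m_x,\qquad\liminf g(x_n^*)\ge g_x .$$

*(b) If $N$ is Asplund, then $g(z_n^*-x_n^*)\to0$.*

*Proof.* We follow Kenderov's argument. For a nonempty open $U\subset\Sigma$ let $D(U)=\bigcup_{u\in U}D(u)$. We claim that *if a half-space $H=\{x^*:\langle x^*,h\rangle>c\}$ meets $D(U)$, then $D(V)\subset H$ for some nonempty open $V\subset U$.* Indeed, suppose that $H$ meets $D(u)$, where $u\in U$. For small $\tau>0$ the point $u'=(u+\tau h)/\sigma(u+\tau h)$ lies in $U$, and $D(u')\subset H$ by monotonicity of $\partial\sigma$. The claim follows from the norm-to-weak$^*$ upper semicontinuity of $\partial\sigma$.

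Let $\psi$ be $g$ or $-m$, let $\delta>0$, and let $\mu=\sup_{D(U)}\psi$. Choose a point of $D(U)$ at which $\psi>\mu-\delta$, and separate it from the weak$^*$ compact convex set $\{x^*\in D:\psi(x^*)\le\mu-\delta\}$. The claim gives a nonempty open $V\subset U$ such that $\psi$ oscillates by at most $\delta$ on $D(V)$. If $N$ is Asplund, apply the claim to a small slice of the set $D(U)|_N$. This gives a $V$ with $\operatorname{diam}D(V)|_N\le\delta$.

For each of these requirements, the union of all open sets $V$ satisfying it is open and dense. Let $\Sigma_0$ be the intersection of these unions for $\delta=1,1/2,1/3,\dots$, and let $x\in\Sigma_0$. Then the limits $m_x$ and $g_x$ exist. In the Asplund case, $z_n^*|_N$ also converges in norm to some $\gamma_x\in N^*$ that depends only on $x$.

Weak$^*$ cluster points of a maximizing sequence belong to $D(x)$, where $m\equiv m_x$ and $g\equiv g_x$. Semicontinuity now completes the proof of (a).

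For (b) it remains to show that $x_n^*|_N\to\gamma_x$. Choose $h_n\in B_N$ with $\langle x_n^*|_N-\gamma_x,h_n\rangle\ge\|x_n^*|_N-\gamma_x\|-1/n$. Proposition 4 with $E=\Sigma$ gives a sequence $(z_n^*)$ for which

$$\|x_n^*|_N-\gamma_x\|\le\langle z_n^*|_N-\gamma_x,h_n\rangle+o(1).$$

The right-hand side tends to zero. □

**Proposition 6.** *Let $x\in\Sigma_0$ and $\rho>0$. Suppose that $E=\{u\in\Sigma:r(u)\ge\rho\}$ is dense in a neighborhood of $x$ in $\Sigma$. Then*

$$s(x)\Big(\frac1\rho+\frac2{s_A}\Big)\ge1 .$$

*If $N$ is Asplund, then $s(x)\ge\rho$.*

*Proof.* Write $s=s(x)$. Since $E\ne\emptyset$, we have $\rho\le s_A$, so both assertions hold if $s\ge s_A$. Otherwise take $\lambda,x_n^*,y_n^*$ from Proposition 3. By (5) and Proposition 5(a),

$$\lambda g_x\le s,\qquad\lambda m_x+\liminf\|y_n^*\|\ge1. \tag{6}$$

Set $\theta=s/\rho-\lambda m_x$. Consider any $x_n\in E$ converging to $x$ and any $z_n^*\in D(x_n)$. Choose $w_n^*$ with $\|\lambda z_n^*+A^*w_n^*\|=\lambda g(z_n^*)$. By (4),

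$$\rho\big(\lambda m(z_n^*)+\|w_n^*\|\big)\le\lambda g(z_n^*)\to\lambda g_x\le s .$$

Hence $\limsup\|w_n^*\|\le\theta$. In particular $\theta\ge0$, and for every such sequence

$$d(\lambda z_n^*,Q)\to0,\qquad\text{where }Q=sB_{X^*}+\theta A^*B_{Y^*}. \tag{7}$$

We transfer (7) to $(x_n^*)$. The set $Q$ is convex and weak$^*$ compact. So, with $S_Q$ its support function on $X$,

$$d(x^*,Q)=\sup_{\|h\|\le1}\big(\langle x^*,h\rangle-S_Q(h)\big).$$

Choose $h_n$ attaining this supremum for $x^*=\lambda x_n^*$ up to $1/n$, and apply Proposition 4. For the resulting $z_n^*$,

$$d(\lambda x_n^*,Q)\le\langle\lambda z_n^*,h_n\rangle-S_Q(h_n)+o(1)\le d(\lambda z_n^*,Q)+o(1)\to0 .$$

Thus there are $v_n^*$ with $\|v_n^*\|\le\theta$ and $\limsup\|\lambda x_n^*+A^*v_n^*\|\le s$. We now have two multipliers, $y_n^*$ and $v_n^*$, for the same functional $\lambda x_n^*$. Subtracting, we get

$$s_A\limsup\|y_n^*-v_n^*\|\le\limsup\|A^*(y_n^*-v_n^*)\|\le2s .$$

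Together with (6) this gives $1\le\lambda m_x+\theta+2s/s_A=s/\rho+2s/s_A$, the first assertion.

Now let $N$ be Asplund. By the open mapping theorem there is a bounded sequence $(h_n)$ with

$$\|Ah_n\|\le1,\qquad-\langle y_n^*,Ah_n\rangle\ge\|y_n^*\|-1/n .$$

Take $x_n\in E$ and $z_n^*$ from Proposition 4 for this sequence. By Proposition 5(b) there are $w_n^*$ such that

$$e_n^*=(\lambda z_n^*+A^*w_n^*)-(\lambda x_n^*+A^*y_n^*)\to0 .$$

Then

$$\|w_n^*\|\ge-\langle w_n^*,Ah_n\rangle=-\langle y_n^*,Ah_n\rangle+\lambda\langle z_n^*-x_n^*,h_n\rangle-\langle e_n^*,h_n\rangle\ge\|y_n^*\|-o(1).$$

By (4), $\rho(\lambda m(z_n^*)+\|w_n^*\|)\le s+o(1)$. In view of (6), $\rho\le s$. □

We now drop the assumptions made at the beginning of the section. From here on $s_A$ is the modulus of surjection of the restriction of $A$ to the subspace parallel to $L$.

**Theorem 7.** *Assume (RI). Then there is a residual subset of $\Sigma$ at every point $x$ of which the following hold.*

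*(a) $s(x)\le r(x)\le3s(x)$. More precisely, if $r(x)>0$, then $G$ is regular at $(x,(\mathbf 0,Ax))$, and the Lipschitz modulus $1/s(x)$ of the solution map satisfies*

$$\frac1{r(x)}\le\frac1{s(x)}\le\frac1{r(x)}+\frac2{s_A}\le\frac3{r(x)} .$$

*(b) If $\ker A$ is Asplund, then $s(x)=r(x)$.*

*Proof.* The functions $s$ and $r$ are unchanged if we translate $L$ to the origin and replace $X$ by it. Closed subspaces of Asplund spaces are Asplund, so we may assume that $L=X$.

If $A$ is not onto, then $r\le s_A=0$. If $\Phi\ge0$, then $(0,1)\in M_0(x)$ for all $x\in C$, and again $r=0$. In the remaining case $\Phi$ is negative at some interior point of its domain, and it is continuous there. After a translation the assumptions of Propositions 3–6 hold.

For each rational $\rho>0$ remove from $\Sigma_0$ the boundary in $\Sigma$ of the closed set $\operatorname{cl}\{u\in\Sigma:r(u)\ge\rho\}$. These boundaries are nowhere dense, so what remains is residual. Let $x$ be a remaining point and let $\rho\in(0,r(x))$ be rational. Then $x$ is interior to the corresponding closed set, and Proposition 6 applies. Let $\rho\uparrow r(x)$, and recall that $r(x)\le s_A$. □

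As in [3], the *radius of regularity* $\operatorname{rad}(x)$ is the infimum of the norms of those bounded linear $\Lambda\colon X\to\ell_\infty(T)\times Y$ for which $G+\Lambda(\cdot-x)$ is not regular at $(x,(\mathbf 0,Ax))$.

**Corollary 8.** *Assume (RI). At typical points $s(x)\le\operatorname{rad}(x)\le3s(x)$. If $\ker A$ is Asplund, then $\operatorname{rad}(x)=s(x)=r(x)$ at typical points.*

*Proof.* The inequality $s\le\operatorname{rad}$ holds everywhere [3, Theorem 1.5], and so does $\operatorname{rad}\le r$. To see the latter, let $(u^*,-w^*)$ be normal to $\operatorname{Graph}G$ at $(x,(\mathbf 0,Ax))$, with $\|w^*\|=1$. Choose $w$ with $\langle w^*,w\rangle=1$ and $\|w\|$ close to 1. For $\Lambda=-\langle u^*,\cdot\rangle w$, the functional $w^*$ supports the range of the perturbed mapping at $(\mathbf 0,Ax)$, so regularity fails. Now apply Theorem 7. □

**Corollary 9.** *Let $F\colon X\rightrightarrows Y$ have a closed convex graph with nonempty interior relative to its closed affine hull. Then*

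$$\operatorname{sur}F(x|y)\le\operatorname{sur}DF(x,y)\le3\operatorname{sur}F(x|y)$$

*on a residual subset of the relative boundary of the graph. If $X$ is Asplund, $F$ is perfectly regular on a residual subset of this boundary.*

*Proof.* For $k\in\mathbb N$ give $X\times Y$ the norm $\max\{\|x\|,\|y\|/k\}$. Consider on this space the operator $A(x,y)=y$ and a single function $\Phi$, equal to $-1$ on $\operatorname{Graph}F$ and to $+\infty$ elsewhere. Directly from the definitions, $s=\min\{\operatorname{sur}F,k\}$ and $r=\min\{\operatorname{sur}DF,k\}$. The kernel of $A$ is $X\times\{0\}$. Intersect the residual sets given by Theorem 7 over all $k$. □

## 4. Non-Asplund kernels.

We begin with a system for which the constant 3 is attained.

**Example 10.** Let $T$ be the ternary Cantor set, and let $(c_j,d_j)$ be its bounded complementary intervals. Put

$$X=C(T),\qquad Y=c_0,\qquad\varphi_t(x)=x(t),\qquad(Ax)_j=\tfrac12\big(x(d_j)-x(c_j)\big).$$

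The points $c_j$ are dense in $T$. So for $x\in\Sigma$ and $\varepsilon>0$ there is a $j$ with $x(c_j)\ge-\varepsilon$, and then $(\delta_{c_j}/3,1/3)\in M_\varepsilon(x)$. With $e_j$ the $j$-th unit vector,

$$\tfrac13\delta_{c_j}+A^*\big(\tfrac23e_j\big)=\tfrac13\delta_{d_j}.$$

Hence $s\le1/3$ on $\Sigma$.

A typical $x\in\Sigma$ attains its maximum at a single point $t$, which is none of the $c_j,d_j$. There $\partial\Phi(x)=\{\delta_t\}$ and $\|\alpha\delta_t+A^*y^*\|=\alpha+\|y^*\|$, so $r(x)=1$. By Theorem 7, $s=1/3$ at typical points.

The reason is easy to see. To lower $x$ by $\varepsilon$ near its peak, and also change its increment across a nearby gap by $2\varepsilon$, one must move a value of $x$ by about $3\varepsilon$. The derivative does not detect this, because each individual gap is inactive.

After a change of norms, the same mechanism works for every surjection onto an infinite dimensional space whose kernel is not Asplund.

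**Theorem 11.** *Let $A$ be onto, let $\dim Y=\infty$, and suppose that $N=\ker A$ is not Asplund. For every $\kappa<3$ there are equivalent norms on $X$ and $Y$ and a bounded sequence $(a_j)\subset X^*$ such that the system*

$$\langle a_j,x\rangle\le p_j,\quad j\in\mathbb N,\qquad Ax=y$$

*has $\Sigma\ne\emptyset$, satisfies $s>0$ on $\Sigma$, and satisfies $r\ge\kappa s$ at typical points.*

*Proof.* Fix $\eta\in(0,1/4)$ with $3(1-3\eta)/(1+3\eta)\ge\kappa$.

*Step 1: the inequalities.* Take a nonzero $e\in N$ and a closed hyperplane of $N$ that does not contain $e$. This hyperplane is not Asplund, so it contains a separable closed subspace $Z$ with nonseparable dual. Let $\Delta\subset Z^*$ be given by Theorem 2. For some $c>0$, restriction to $Z$ maps the weak$^*$ compact set

$$\{x^*\in X^*:\ \|x^*\|\le c,\ \langle x^*,e\rangle=1,\ x^*|_Z\in\Delta\}$$

onto $\Delta$. By Zorn's lemma this set has a minimal weak$^*$ compact subset $P$ that is still mapped onto $\Delta$.

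Let $(\gamma_j)$ be a dense sequence of distinct points of $\Delta$, and choose $a_j\in P$ extending $\gamma_j$. Since $\Delta$ has no isolated points and $P$ is minimal, $\{a_j:j\ne k\}$ is dense in $P$ for every $k$. Therefore

$$\Phi(x)=\sup_j\langle a_j,x\rangle=\max_{a\in P}\langle a,x\rangle,\qquad\Phi(x+\tau e)=\Phi(x)+\tau .$$

In particular, $\Sigma=\{\Phi=0\}\neq\emptyset$. As $Ae=0$ and $A$ is onto, the range of $G$ is the whole space. So $s>0$ on $\Sigma$ for any equivalent norms.

*Step 2: typical subgradients.* We claim that at a typical $x\in\Sigma$,

$$\text{all }x^*\in\partial\Phi(x)\text{ have the same restriction }\gamma\text{ to }Z,\ \text{ and }\gamma\in\Delta\setminus\{\gamma_j:j\in\mathbb N\}. \tag{8}$$

In any fixed direction, $\Phi$ has a two-sided derivative on a dense $G_\delta$ subset of $X$. Using a countable dense set of directions in $Z$, we obtain a dense $G_\delta$ set of points at which all subgradients agree on $Z$. Their common restriction lies in $\Delta$, because $\partial\Phi(x)$ meets $P$.

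Let $F_k$ be the set of $x$ for which $\partial\Phi(x)\cap P$ contains an extension of $\gamma_k$. This set is closed. Given $x$ and $\tau>0$, choose $j\ne k$ with $\langle a_j,x\rangle>\Phi(x)-\tau/2$, and take $z$ satisfying (3) for the pair $(\gamma_j,\gamma_k)$. Then

$$\Phi(x+\tau z)>\Phi(x)+\tau(1/2-\eta)>\Phi(x)+\tau\eta\ge\langle a,x+\tau z\rangle$$

for every $a\in P$ extending $\gamma_k$. So $x+\tau z\notin F_k$, and $F_k$ is nowhere dense.

All these sets are invariant under translations along $e$, and $(x,\tau)\mapsto x+\tau e$ is a homeomorphism of $\Sigma\times\mathbb R$ onto $X$. This proves the claim.

*Step 3: the norms.* Since $\dim Y=\infty$, there are bounded sequences $(y_j)\subset Y$ and $(y_j^*)\subset Y^*$ with $\langle y_i^*,y_j\rangle=\delta_{ij}$. After rescaling them, we can choose $\mu>0$ so that:

- every element of $W=\{\pm y_j:j\in\mathbb N\}\cup\mu B_Y$ equals $Ah$ for some $h$ with $\|h\|\le\eta/c$;
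- $|\langle y_j^*,y\rangle|\le\eta$ for all $j$ and all $y\in\mu B_Y$.

Take the closed convex hull of $W$ as the new unit ball of $Y$. The new dual norm is $\|y^*\|'=\sup_{y\in W}\langle y^*,y\rangle$, and $\|y_j^*\|'=1$. On $X$ put

$$\|x\|'=\max\Big\{\nu\|x\|,\ \sup_j|\langle a_j+2A^*y_j^*,x\rangle|\Big\},\qquad\nu=(\|e\|+4+\eta/c)^{-1}.$$

From now on $s$ and $r$ refer to the new norms.

Let $x\in\Sigma$ and $\varepsilon>0$, and choose $j$ with $\langle a_j,x\rangle\ge-\varepsilon$. Then $(a_j/3,1/3)\in M_\varepsilon(x)$ and $\|a_j/3+A^*(2y_j^*/3)\|'\le1/3$. Hence $s(x)\le1/3$.

*Step 4: the lower estimate of $r$.* Let $x\in\Sigma$ satisfy (8), and let $x^*\in\partial\Phi(x)$. Then $\|x^*\|\le c$ and $\langle x^*,e\rangle=1$. We show that for every $y\in W$ there is a $u$ with

$$Au=y,\qquad\langle x^*,u\rangle\ge1-3\eta,\qquad\|u\|'\le1+3\eta. \tag{9}$$

Write $y=Ah$ with $\|h\|\le\eta/c$. Then $x^*$ and all the $a_i$ are at most $\eta$ in absolute value at $h$.

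If $y\in\mu B_Y$ or $y=-y_j$, take $u=e+h$. Then $\langle x^*,u\rangle\ge1-\eta$. Each number $\langle a_i+2A^*y_i^*,u\rangle$ is within $3\eta$ of 1, except when $y=-y_i$, in which case it is within $\eta$ of $-1$.

If $y=y_j$, choose $z$ satisfying (3) for the pair $(\gamma,\gamma_j)$, and take $u=2z-e+h$. Then $\langle x^*,u\rangle\ge1-3\eta$ and $|\langle a_i,u\rangle|\le1+3\eta$ for all $i$. The term $2\langle y_i^*,Au\rangle$ vanishes unless $i=j$. For $i=j$ it equals 2, while $\langle a_j,u\rangle$ is within $3\eta$ of $-1$.

In both cases $Au=y$ and $\nu\|u\|\le1$, so (9) holds. Evaluating $\alpha x^*+A^*y^*$ at $u$ and taking the supremum over $y\in W$, we get

$$(1+3\eta)\|\alpha x^*+A^*y^*\|'\ge(1-3\eta)\alpha+\|y^*\|'\qquad(\alpha\ge0).$$

Since $\Phi$ is finite, $M_0(x)$ consists of the pairs $(\alpha x^*,\alpha)$ with $\alpha\ge0$ and $x^*\in\partial\Phi(x)$. Thus $r(x)\ge(1-3\eta)/(1+3\eta)\ge\kappa/3$. □

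For a surjective $A$, let $\kappa(A)$ be the least $\kappa\ge1$ with the following property: for all equivalent norms on $X$ and $Y$ and every system (1) satisfying (RI), the inequality $r\le\kappa s$ holds at typical points.

**Theorem 12.** *For every surjective bounded linear operator $A\colon X\to Y$,*

$$\kappa(A)=\begin{cases}1,&\text{if }\dim Y<\infty\text{ or }\ker A\text{ is Asplund};\\ 3,&\text{otherwise.}\end{cases}$$

*Proof.* If $\dim Y<\infty$, then $s=r$ everywhere. This is [5, Proposition 19], and it also follows by passing to weak$^*$ cluster points in Proposition 1. The other cases are Theorems 7 and 11. □

Three more examples mark the limits of Theorem 7. The first shows that an exceptional set is needed.

**Example 13.** Let $X=\mathbb R\times\ell_2$ with the Hilbert norm, $A(\tau,y)=y$, and $\varphi_n(\tau,y)=\tau+ky_n-1/n$, where $k>0$. Then $0\in\Sigma$ and $\partial\Phi(0)=\{(1,0)\}$, so $r(0)=1/\sqrt2$. On the other hand, $(1,ke_n)$ is a $1/n$-subgradient of $\Phi$ at 0. The choice $\alpha=1/(1+k)$, $y^*=-\alpha ke_n$ gives $s(0)\le1/(1+k)$.

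The second shows that (RI) cannot be dropped, even in a Hilbert space.

**Example 14.** Let $X=\ell_2\times\ell_2$ with the Hilbert norm, and $A(u,v)=u+v/k$. Let $\Phi(u,v)=-1$ if $u\ge0$, and $\Phi(u,v)=+\infty$ otherwise. Then $L=X$ and $\Sigma=C$. The points with all $u_n>0$ form a dense $G_\delta$ subset of $C$. At these points $M_0=\{0\}$, so $r=\operatorname{sur}A>1$. But at every point of $C$ we have $((-e_n,0),0)\in M_\varepsilon$ for large $n$, and $y^*=e_n$ gives $s\le1/k$.

The last one shows that for a non-Asplund kernel there may be no point of perfect regularity in $\Sigma$ at all.

**Example 15.** Let $X=\mathbb R\times\ell_1\times\ell_1$, $Y=\ell_1$, $A(\tau,z,y)=y$, and

$$\Phi(\tau,z,y)=\tau+f(z),\qquad f(z)=\sum_k(z_k^2+4^{-k})^{1/2}.$$

The function $f$ is Gâteaux differentiable, with derivative in the cube $I=[-1,1]^{\mathbb N}$. Its conjugate $f^*(\zeta)=-\sum_k2^{-k}(1-\zeta_k^2)^{1/2}$ is weak$^*$ continuous on $I$.

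Choose a weak$^*$ dense sequence $(z_j^*)\subset I$ with $\|z_i^*-z_j^*\|\ge1$ for $i\ne j$. For instance, start with a dense sequence of finitely supported vectors, and add to each a unit vector lying beyond all supports used so far. Put $R_j=3-1/j$, and give $X$ the norm

$$\max\Big\{\tfrac14(|\tau|+\|z\|_1+\|y\|_1),\ \sup_j|\tau+\langle z_j^*,z\rangle+R_jy_j|\Big\}.$$

Fix $x=(\tau,z,y)\in\Sigma$. For every $\varepsilon>0$, continuity of $f^*$ shows that $z_j^*\in\partial_\varepsilon f(z)$ for infinitely many $j$. The choice $\alpha=1/(1+R_j)$, $y^*=\alpha R_je_j$ then gives $s(x)\le1/4$.

Let $z^*=f'(z)$. For each vector $\pm e_j\in Y$ we find a preimage $u$ under $A$ with $\langle\Phi'(x),u\rangle=1$.

- For $-e_j$, take $u=(1,0,-e_j)$. Its norm is at most 2.
- For $e_j$ with $\|z^*-z_j^*\|\ge1/2$, choose a unit vector $v$ with $\langle z^*-z_j^*,v\rangle\ge1/3$, and take $u=(1-\langle z^*,v\rangle,v,e_j)$. Its norm is at most $11/3$.
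- At most one index $j$ remains. For it, take $u=(1,0,e_j)$, of norm $1+R_j<4$.

The supremum of all these norms is less than 4. As in Step 4 above, $r(x)>1/4\ge s(x)$.

We do not know whether failure at every point of $\Sigma$ can be arranged, with a finite $\Phi$, for every operator covered by Theorem 11.
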